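# Sharp convergence rates in the Ky Fan metric for Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofinger and Pikkarainen bounded the Ky Fan distance between the posterior distribution and the point measure at the solution of a finite-dimensional linear inverse problem. We prove upper and lower bounds whose ratio tends to one as the error tends to zero, uniformly in the dimension and the operator. The noise is normal and white with a known level, and the solution lies in a known compact ellipsoid of a separable Hilbert space. For every bounded operator we determine the smallest worst-case error of any method, and we construct a normal prior whose posterior mean attains it asymptotically. The corresponding posterior distribution loses at most a factor of two. This factor cannot be lowered in general, even by non-normal priors. We also determine the worst-case error of the posterior for every normal prior that is diagonal in a common basis with the operator and the ellipsoid and has the same centre as the ellipsoid.

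## 1 Introduction

Consider the operator equation

$$y=Ax \tag{1}$$

where $A:\mathcal X\to\mathcal Y$ is a bounded linear operator between real separable Hilbert spaces of finite or infinite dimension. The solution $x^\dagger$ is to be recovered from data disturbed by normal white noise of level $\sigma$. We assume that $x^\dagger$ belongs to the *source set*

$$K=\{x_0+Uv:\|v\|\le1\} \tag{2}$$

where $U$ is a compact operator on $\mathcal X$. The Hölder source condition corresponds to $U=\tau(A^*A)^\nu$, but in general $U$ need not be related to $A$.

The Bayesian solution to (1) is the posterior distribution $\mu_{\rm post}$. Hofinger and Pikkarainen [9] regarded it as a random element of the space of probability measures with the Prokhorov metric, and measured its distance from $\delta_{x^\dagger}$ in the Ky Fan metric $\rho_{\rm K}$. Their main result [9, theorem 18] concerns $A\in\mathbb R^{m\times n}$, a Hölder source condition with $\nu\le1$, and the prior $\mathcal N(x_0,\gamma^2I)$ with a suitable $\gamma$. It states that

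$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})=\mathcal O\Big(\big(\sigma\sqrt{\max(m,n)\log(1/\sigma)}\big)^{\theta}\Big),\qquad\theta=\frac{2\nu}{2\nu+1}. \tag{3}$$

The analysis was continued in [10], taken to Hilbert spaces in [20], and extended to other likelihoods and priors in [5]. These works bound the error from above. A parallel literature obtains the optimal order of posterior contraction under spectral or link conditions [14, 1, 23, 2, 8].

Sharp constants are known for related criteria. Linear methods are optimal on ellipsoids for deterministic noise [18]. They are asymptotically optimal for the mean square error in diagonal problems with many relevant coordinates [21, 3], and for confidence intervals of high level for one linear functional [6, 11]. Large deviation criteria are treated in [22]. When the whole solution is sought and $A$ and $U$ are unrelated, the results of [12, 13] give optimality up to a factor that does not tend to one. Minimax quantiles have been determined up to constants in several models [17], and exactly for an unconstrained normal mean [7].

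In the Ky Fan metric the permitted failure probability shrinks with the error. Depending on $A$, the error may therefore be governed by typical noise, by large deviations, or by both. We treat these regimes together and obtain three results.

- For arbitrary $A$ and $U$, the smallest worst-case error of any method is $(1+o(1))\varepsilon_R$, where $\varepsilon_R$ is given by an explicit variational problem. The term $o(1)$ is bounded by a universal function of $\varepsilon_R$. The posterior mean of a normal prior attains this error asymptotically, and the posterior distribution attains at most twice this error (theorem 11). The factor two is sharp over all priors (theorem 17).
- In the diagonal case, the worst-case error of the posterior of each normal prior with mean $x_0$ is determined with the same precision (theorem 15).
- For matrices, a normal prior adapted to $A$ achieves (3) for every $\nu>0$, with the square root replaced by $\sqrt n+\sqrt{\log(1/\sigma)}$. In the worst case over $A$, no method has a better order. For the prior of [9] we find the exact worst-case constant when $0<\nu\le1$ and $3\le n=o(\log(1/\sigma))$ (theorem 18).

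Several ingredients are borrowed. Lower bounds based on normal priors go back to Pinsker [21], and their matrix form appears in [12]. The duality between exponential quadratic losses, log-determinants and entropy constraints is familiar from robust control and filtering [19, 15]. The random sign argument in appendix A comes from a proof of the S-lemma in [4]. The main work here is to turn the dual solution both into a lower bound with constant one and into a prior whose posterior spread is controlled.

## 2 Bayesian approach in Hilbert spaces

This section fixes the model and recalls the form of the posterior. If $x$ is the true solution, the measurement is

$$Y=Ax+\sigma\xi$$

where $\xi$ has independent standard normal coordinates in any orthonormal basis of $\mathcal Y$. We write $\mathbb P_x$ for the corresponding probability. For a Hilbert–Schmidt operator $H:\mathcal Y\to\mathcal X$, the variable $H\xi$ takes values in $\mathcal X$ and has the law $\mathcal N(0,HH^*)$. By subtracting $Ax_0$ from the data we may, and from now on do, assume that $x_0=0$.

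**Theorem 1.** ([14, proposition 3.1]) *Let the prior be $\mathcal N(0,\Gamma)$ with $\Gamma$ of trace class, and let $H=\Gamma A^*(A\Gamma A^*+\sigma^2I)^{-1}$. Then $\mu_{\rm post}$ is normal with mean $X_{\rm post}=HY$ and covariance $\Gamma-HA\Gamma$.*

**Remark 2.** We speak of the *diagonal case* if there is an orthonormal basis $(\varphi_i)$ of $\mathcal X$ with

$$A^*A\varphi_i=\lambda_i^2\varphi_i,\qquad U\varphi_i=u_i\varphi_i,\qquad\Gamma\varphi_i=g_i\varphi_i,$$

where $\lambda_i,u_i,g_i\ge0$. This covers the setting of (3). Put

$$h_i=\frac{\lambda_i^2g_i}{\lambda_i^2g_i+\sigma^2},\qquad b_i=(1-h_i)u_i,\qquad d_i=\sqrt{(1-h_i)g_i},\qquad c_i=\sqrt{h_i}\,d_i.$$

If the true solution is $x=-Uv$, the difference between a posterior draw and $x$ has the coordinates

$$W_i=b_iv_i+c_i\xi_i+d_i\zeta_i. \tag{4}$$

All $\xi_i$ and $\zeta_i$ are independent and standard normal. The $\xi_i$ describe the data and the $\zeta_i$ describe the draw.

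To ask whether a posterior is optimal, we need a class of competitors. A *procedure* is a probability measure $\mu$ on $\mathcal X$ that depends measurably on the data. Every posterior is a procedure. So is every point estimator, which we identify with the point measure at its value.

## 3 The Ky Fan metric and tilted normal distributions

We first translate the Ky Fan error into a statement about radii, and then collect the facts on normal laws that the proofs require.

**Definition 3.** *For random elements of a metric space with metric $d$, the* Ky Fan metric *is*

$$\rho_{\rm K}(Z_1,Z_2)=\inf\{\varepsilon>0:\mathbb P(d(Z_1,Z_2)>\varepsilon)<\varepsilon\}.$$

*For random measures, $d$ is the* Prokhorov metric

$$\rho_{\rm P}(\mu_1,\mu_2)=\inf\{\varepsilon>0:\mu_1(F)\le\mu_2(F^\varepsilon)+\varepsilon\text{ for all Borel sets }F\},$$

*where $F^\varepsilon$ is the $\varepsilon$-neighbourhood of $F$. The* error *of a procedure $\mu$ and its* radius *at level $L>0$ are*

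$$\operatorname{err}(\mu)=\sup_{x\in K}\rho_{\rm K}(\mu,\delta_x),$$

$$r_\mu(L)=\inf\Big\{r\ge0:\ \mathbb P_x\big(\mu(\|\cdot-x\|>r)>e^{-L}\big)\le e^{-L}\text{ for all }x\in K\Big\}.$$

*Here $\rho_{\rm K}(\mu,\delta_x)$ is computed under $\mathbb P_x$.*

**Lemma 4.** *For every procedure and every $L>0$,*

$$\min\{r_\mu(L),e^{-L}\}\le\operatorname{err}(\mu)\le\max\{r_\mu(L),e^{-L}\}.$$

*Proof.* By right-continuity, $\rho_{\rm K}(Z_1,Z_2)\le\varepsilon$ is equivalent to $\mathbb P(d(Z_1,Z_2)>\varepsilon)\le\varepsilon$. Likewise, $\rho_{\rm P}(\mu,\delta_x)\le\varepsilon$ is equivalent to $\mu(\|\cdot-x\|>\varepsilon)\le\varepsilon$ (cf. [9, proposition 5]). Hence $\operatorname{err}(\mu)\le\varepsilon$ holds exactly when $\mathbb P_x(\mu(\|\cdot-x\|>\varepsilon)>\varepsilon)\le\varepsilon$ for all $x\in K$. Both claims follow by monotonicity. □

We write $\mathcal N$ for the standard normal law and $\mathrm{KL}$ for relative entropy.

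**Lemma 5.** *Let $H$ be Hilbert–Schmidt, $\beta>\|H\|^2$, $T=I-HH^*/\beta$ and $b\in\mathcal X$. Then*

$$2\beta\log\mathbb E\exp\frac{\|b+H\xi\|^2}{2\beta}=\langle b,T^{-1}b\rangle-\beta\log\det T. \tag{5}$$

*If $\xi$ is finite-dimensional, (5) is also the maximum of*

$$\mathbb E_q\|b+H\xi\|^2-2\beta\,\mathrm{KL}(q\|\mathcal N) \tag{6}$$

*over normal laws $q$ of $\xi$. The only maximiser has an $\mathcal N$-density proportional to $\exp(\|b+H\xi\|^2/2\beta)$. Its mean is linear in $b$, and its covariance does not depend on $b$. If instead $0<\beta\le\|H\|^2$, then (6) with $b=0$ is unbounded over centred normal laws.*

*Proof.* The singular value decomposition of $H$ reduces (5) to one-dimensional normal integrals. If $q^*$ is the stated law, then (6) equals (5) minus $2\beta\,\mathrm{KL}(q\|q^*)$. For the last claim, give $\xi$ the variance $s$ in a top singular direction. Then (6) equals $(\|H\|^2-\beta)s+\beta\log s$ plus a constant. □

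For a centred normal law $Q$ of a pair $(v,\xi)\in\mathbb R^n\times\mathbb R^m$ we define

$$k(Q)=\mathbb E_Q\mathrm{KL}(Q_{\xi|v}\|\mathcal N)=\tfrac12\big(\mathbb E_Q\|\xi\|^2-m-\log\det\operatorname{Cov}(\xi|v)\big).$$

We identify $Q$ with its covariance matrix, and convexity always refers to this matrix.

**Lemma 6.**

*(i) The function $k$ is convex and lower semicontinuous.*

*(ii) Let $\Pi$ be an orthogonal projection of rank $p\ge1$ and $s=\mathbb E_Q\|\Pi\xi\|^2/p$. Then $p(s-1-\log s)\le2k$, and consequently $(\mathbb E_Q\|\Pi\xi\|^2)^{1/2}\le\sqrt p+\sqrt{2k}$.*

*(iii) Let $k<\infty$, and write $(v,\xi)$ as a linear image of a standard normal vector $G$. Then $\ell=\log(dQ_{\xi|v}/d\mathcal N)(\xi)$ has the form $G^TNG+c$ with $N$ symmetric and $\operatorname{tr}N+c=k$. Moreover $\|\xi\|^2\le G^T(2N+I)G$, and the eigenvalues $n_j$ of $N$ satisfy*

$$n_j>-\tfrac12,\qquad\sum_j\min\{n_j^2,|n_j|\}\le3k. \tag{7}$$

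*Proof.* (i) The function $-\log\det\operatorname{Cov}(\xi|v)$ is the supremum over matrices $C$ of the convex, lower semicontinuous functions $-\log\det\operatorname{Cov}(\xi-Cv)$.

(ii) Relative entropy decreases under averaging over $v$ and under projection. The arithmetic-geometric mean inequality for the eigenvalues of $\operatorname{Cov}(\Pi\xi)$ on the range of $\Pi$ then gives the first claim. The second follows from $s-1-\log s\ge(\sqrt s-1)^2$.

(iii) Up to a constant, $2\ell=\|\xi\|^2-\|\xi'\|^2$, where $\xi'=\operatorname{Cov}(\xi|v)^{-1/2}(\xi-\mathbb E_Q[\xi|v])$. Since $\xi'$ is a standard normal linear image of $G$, we have $\|\xi'\|\le\|G\|$. The identity $\mathbb E_Qe^{-\ell}=1$ shows that $n_j>-1/2$ and $c=-\frac12\sum\log(1+2n_j)$. Thus

$$k=\sum_j\int_0^{n_j}\frac{2s}{1+2s}\,ds\ge\sum_j\frac{n_j^2}{1+2|n_j|},$$

which implies (7). □

We also use the Lagrange multiplier theorem [16, section 8.3]. Suppose that a concave function on a convex set has a finite supremum under finitely many convex inequality constraints, and that the constraints can be satisfied strictly. Then this supremum equals the supremum of the Lagrangian for some nonnegative multipliers, and every constrained maximiser maximises that Lagrangian.

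## 4 Sharp convergence rates for the Bayesian approach

We begin with the best possible error for an arbitrary operator. We then compute the error of a given diagonal prior, and finally return to matrices. Throughout,

$$\eta(L)=C_0\Big(\frac{\log L}{L}\Big)^{1/3},\qquad L\ge2,$$

where $C_0$ is a sufficiently large absolute constant.

**Definition 7.** *For a Hilbert–Schmidt operator $H:\mathcal Y\to\mathcal X$, let $B=(HA-I)U$ and*

$$R_H(L)^2=\inf\big\{\alpha+2\beta L-\beta\log\det(I-\sigma^2HH^*/\beta)\big\}, \tag{8}$$

*where $\alpha>0$ and $\beta>\sigma^2\|H\|^2$ are subject to*

$$BB^*\preceq\alpha\,(I-\sigma^2HH^*/\beta). \tag{9}$$

*Put $R(L)=\inf_HR_H(L)$ and $\varepsilon_R=\inf_{L>0}\max\{R(L),e^{-L}\}$.*

The choice $H=0$ shows that $R\le\|U\|$. The function $R^2$ is concave and nondecreasing, hence continuous. If $0<\varepsilon_R<1$, then $\varepsilon_R$ is the unique solution to $\varepsilon=R(\log(1/\varepsilon))$.

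In propositions 8–10 and their proofs we divide $Y$ and $A$ by $\sigma$, so that $\sigma=1$. With $T=I-HH^*/\beta$, condition (9) is equivalent to $B^*T^{-1}B\preceq\alpha I$. Formula (5) and Markov's inequality therefore give

$$\mathbb P_x\big(\|HY-x\|>R_H(L)\big)\le e^{-L}\qquad\text{for all }x\in K. \tag{10}$$

The next proposition gives a dual formula for $R$ and extracts a prior from the dual solution.

**Proposition 8.** *Let $\mathcal Y=\mathbb R^m$, and let $v$ in (2) range over $\mathbb R^n$. For a centred normal law $Q$ of $(v,\xi)$, put $Y=AUv+\xi$ and $V(Q)=\mathbb E_Q\|Uv-\mathbb E_Q[Uv|Y]\|^2$. Then*

$$R(L)^2=\max\{V(Q):\mathbb E_Q\|v\|^2\le1,\ k(Q)\le L\}. \tag{11}$$

*Furthermore, there is a centred normal prior on the range of $U$ whose posterior mean $HY$ satisfies $R_H(L)=R(L)$ and whose posterior satisfies*

$$\mu_{\rm post}\big(\|\cdot-HY\|>R(L)\big)\le e^{-L}\qquad\text{for all data.} \tag{12}$$

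*Proof.* We have $V(Q)=\min_H\mathbb E_Q\|Bv+H\xi\|^2$, so $V$ is concave. If $(H,\alpha,\beta)$ satisfies (9), lemma 5 applied conditionally on $v$ gives

$$V(Q)\le\alpha\,\mathbb E_Q\|v\|^2+2\beta k(Q)-\beta\log\det T.$$

Hence the right-hand side of (11) is at most $R(L)^2$.

By lemma 6 the feasible set in (11) is convex and compact. On this set $\operatorname{Cov}(Y)\succeq\operatorname{Cov}(\xi|v)\succ0$, so $V$ is smooth there. Let $Q^*$ be a maximiser, define $H$ by $HY=\mathbb E_{Q^*}[Uv|Y]$, and put

$$W=HY-Uv=Bv+H\xi.$$

The derivative of $V$ at $Q^*$ is the linear function $Q\mapsto\mathbb E_Q\|W\|^2$, so $Q^*$ also maximises this function on the feasible set. The law $Q^0$ with $v=0$ and $\xi\sim\mathcal N$ is strictly feasible. Thus there are $\alpha,\beta\ge0$ such that $Q^*$ maximises

$$\Lambda(Q)=\mathbb E_Q\|W\|^2-\alpha\,\mathbb E_Q\|v\|^2-2\beta k(Q)$$

on $\{k<\infty\}$, and $V(Q^*)=\alpha+2\beta L+\max\Lambda$.

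If $\beta=0$, the boundedness of $\Lambda$ forces $H=0$ and $\alpha\ge\|U\|^2$. Then $V(Q^*)\ge\|U\|^2\ge R_H(L)^2$, and the prior $\delta_0$ has the required properties.

Let $\beta>0$. Lemma 5 shows that $\|H\|^2<\beta$. It also shows that, for a given law of $v$, the maximum of $\Lambda$ is

$$\mathbb E\big[\langle Bv,T^{-1}Bv\rangle-\alpha\|v\|^2\big]+D,\qquad D=-\beta\log\det T.$$

As this is bounded, the quadratic form in brackets is nonpositive. Hence (9) holds and $\max\Lambda=D$. Consequently $V(Q^*)=\alpha+2\beta L+D\ge R_H(L)^2$. This proves (11) and $R_H(L)=R(L)$.

Since $Q^*$ attains the maximum, the quadratic form vanishes $Q^*$-almost surely, and $Q^*_{\xi|v}$ is the maximiser in lemma 5. Let $Q_v^*$ be the marginal law of $v$, and define the centred normal law

$$\pi(dv)=Z^{-1}e^{-\alpha\|v\|^2/2\beta}\,Q_v^*(dv).$$

By Jensen's inequality the normalising constant satisfies $Z\ge e^{-\alpha/2\beta}$. From (5) we obtain

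$$\frac{dQ^*}{d(\pi\otimes\mathcal N)}=Z\exp\frac{\|W\|^2-D}{2\beta}. \tag{13}$$

Under $Q^*$ the variable $W$ is symmetric and independent of $Y$. The density (13) depends only on $\|W\|$, so both properties also hold under $\pi\otimes\mathcal N$.

Take as the prior the law of $Uv$ with $v\sim\pi$. The posterior is then the law of $HY-W$ with $Y$ held fixed, and its mean is $HY$. Finally, (13) gives

$$\mathbb E_{\pi\otimes\mathcal N}\,e^{\|W\|^2/2\beta}=Z^{-1}e^{D/2\beta}\le e^{(\alpha+D)/2\beta}=e^{R(L)^2/2\beta-L},$$

and (12) follows from Markov's inequality. □

**Proposition 9.** *Let $A$ be bounded, $U$ compact, $L>0$ and $r>R(L)$. In finite dimensions $r=R(L)$ is also allowed. There is a centred normal prior with a covariance of finite rank such that*

$$\sup_{x\in K}\mathbb P_x(\|X_{\rm post}-x\|>r)\le e^{-L}\quad\text{and}\quad\mu_{\rm post}(\|\cdot-X_{\rm post}\|>r)\le e^{-L}\ \text{ for all data}.$$

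*In particular, $r_{X_{\rm post}}(L)\le r$ and $r_{\mu_{\rm post}}(L)\le2r$.*

*Proof.* In finite dimensions this follows from (10) and proposition 8. In general, choose orthogonal projections $P_j$ of finite rank with $\|U(I-P_j)\|\to0$. Let $\Pi_j$ project onto a finite-dimensional space containing the range of $AUP_j$. The *$j$th reduced problem* has $v$ in the range of $P_j$ and the data $\Pi_jY$. Denote its value of $R(L)$ by $R_j$. If $(H,\alpha,\beta)$ is admissible for the full problem, then $(H\Pi_j,\alpha,\beta)$ is admissible for the reduced problem at no greater cost. Hence $R_j\le R(L)$.

Apply proposition 8 to the reduced problem. The resulting prior has the same posterior in the full model, with mean $H_jY$, say. Choose $\alpha,\beta$ admissible for $H_j$ in the reduced problem, with cost at most $R_j^2+1/j$. Then $\beta$ and $\|H_j\|$ are bounded in $j$. Therefore $B_j=(H_jA-I)U$ satisfies $a_j:=\|B_j(I-P_j)\|\to0$. For large $j$,

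$$B_jB_j^*\preceq\alpha(I-H_jH_j^*/\beta)+a_j^2I\preceq(\alpha+a_j)\big(I-(1-a_j)H_jH_j^*/\beta\big).$$

So $\alpha+a_j$ and $\beta/(1-a_j)$ are admissible for $H_j$ in the full problem. The last term in (8) is nonincreasing in $\beta$. It follows that

$$R(L)\le R_{H_j}(L)\le R_j+o(1)\le R(L)+o(1). \tag{14}$$

For large $j$, the claims now follow from (10), (12) and the triangle inequality. □

The matching lower bound is proved in appendix A.

**Proposition 10.** *Let $A$ be bounded, $U$ compact and $L\ge2$. Every procedure satisfies $r_\mu(L)\ge(1-\eta(L))R(L)$.*

We can now state the first main result.

**Theorem 11.** *Let $A$ be bounded, $U$ compact and $\sigma>0$. Assume that $0<\varepsilon_R\le e^{-2}$.*

*(i) Every procedure, and in particular the posterior of every prior, satisfies*

$$\operatorname{err}(\mu)\ge\big(1-\eta(\log(1/\varepsilon_R))\big)\,\varepsilon_R.$$

*(ii) For every $\varepsilon>\varepsilon_R$, and for $\varepsilon=\varepsilon_R$ in finite dimensions, there is a normal prior such that*

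$$\operatorname{err}(X_{\rm post})\le\varepsilon,\qquad\rho_{\rm P}(\mu_{\rm post},\delta_{X_{\rm post}})\le\varepsilon\ \text{ for all data},\qquad\operatorname{err}(\mu_{\rm post})\le2\varepsilon.$$

*Proof.* For $L=\log(1/\varepsilon_R)$ we have $R(L)=e^{-L}=\varepsilon_R$. Combine lemma 4 with propositions 9 and 10. □

Thus the ball of radius $\varepsilon$ around $X_{\rm post}$ has posterior probability at least $1-\varepsilon$, and it covers every $x\in K$ with probability at least $1-\varepsilon$. Among confidence balls of fixed radius with this coverage, it is asymptotically the smallest.

**Remark 12.** Definition 7 connects two classical quantities. Without the determinant, it gives the optimal error for deterministic noise of norm at most $\sigma\sqrt{2L}$ (cf. [18]). On the other hand, let

$$\mathcal P^2=\inf_H\big\{\|B\|^2+\sigma^2\operatorname{tr}HH^*\big\}$$

be the linear minimax mean square error, and let $H$ be a minimiser. Using $s\le-\log(1-s)\le s/(1-s)$ and optimising over $\beta$, we find

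$$\mathcal P\le R(L)\le\mathcal P+\sigma\|H\|\sqrt{2L}.$$

For singular values $\lambda_i=i^{-p}$ and a Hölder source condition, $H$ is Pinsker's filter [21], and $\sigma\|H\|/\mathcal P$ decays like a power of $\sigma$. Then $\varepsilon_R\sim\mathcal P$, so the optimal Ky Fan rate contains no logarithm.

We turn to the error of a prescribed prior. Here the data and the posterior draw each contribute a multiplier.

**Definition 13.** *In the diagonal case, let $q_i'=1-d_i^2/\beta'$ and $q_i=q_i'-c_i^2/\beta$. Put*

$$S(L)^2=\inf\Big\{\alpha+2L(\beta+\beta')-\sum_i\Big(\beta'\log q_i'+\beta\log\frac{q_i}{q_i'}\Big)\Big\}, \tag{15}$$

*where $\alpha,\beta,\beta'>0$ are subject to $q_i>0$ and $b_i^2\le\alpha q_i$ for all $i$. Let $\varepsilon_S=\inf_{L>0}\max\{S(L),e^{-L}\}$.*

The following estimate is proved in appendix B.

**Proposition 14.** *In the diagonal case, $(1-\eta(L))S(L)\le r_{\mu_{\rm post}}(L)\le S(L)$ for all $L\ge2$.*

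**Theorem 15.** *In the diagonal case, if $0<\varepsilon_S\le e^{-2}$, then*

$$\big(1-\eta(\log(1/\varepsilon_S))\big)\,\varepsilon_S\le\sup_{x^\dagger\in K}\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\le\varepsilon_S.$$

*Proof.* The function $S^2$ is finite, concave and nondecreasing. Hence $S(L)=e^{-L}$ for $L=\log(1/\varepsilon_S)$. Apply lemma 4 and proposition 14. □

One might hope that a non-normal prior, for instance a discrete one, would always remove the factor two in theorem 11. The next proposition, proved in appendix C, rules this out.

**Proposition 16.** *Let $A$ be a matrix, and let $\varphi$ be a unit vector with $A^TA\varphi=\lambda^2\varphi$, $\lambda>0$. Suppose that $K$ contains $s\varphi$ whenever $|s|\le2\sigma\sqrt{2L}/\lambda$. If $L$ exceeds an absolute constant, the posterior of every prior satisfies*

$$r_{\mu_{\rm post}}(L)\ge(2\sqrt{2L}-6)\,\sigma/\lambda.$$

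Below, $\inf_\mu$ runs over all procedures. The infimum $\inf_\pi$ runs over all priors, which may depend on $A$, $K$ and $\sigma$. The first application concerns a fixed matrix, as does [9, theorem 15].

**Theorem 17.** *Let $A\ne0$ be a fixed matrix with smallest positive singular value $\lambda_*$, and let $K$ be the ball of radius $\tau>0$ in $(\ker A)^\perp$. As $\sigma\to0$,*

$$\inf_\mu\operatorname{err}(\mu)\sim\frac{\sigma\sqrt{2\log(1/\sigma)}}{\lambda_*},\qquad\inf_\pi\operatorname{err}(\mu_{\rm post})\sim\frac{2\sigma\sqrt{2\log(1/\sigma)}}{\lambda_*}.$$

*Proof.* Let $A$ have $n$ columns. For $Q$ feasible in (11), put $w=v-\mathbb E_Q[v|Y]$, so that $V(Q)=\mathbb E_Q\|Uw\|^2$. The vector $AUw=-\sigma(\xi-\mathbb E_Q[\xi|Y])$ lies in the range of $A$. Lemma 6(ii) therefore gives

$$\mathbb E_Q\|w\|^2\le1,\qquad\mathbb E_Q\|AUw\|^2\le\sigma^2(\sqrt n+\sqrt{2L})^2. \tag{16}$$

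Hence $R(L)\le\sigma(\sqrt n+\sqrt{2L})/\lambda_*$.

Conversely, suppose that $A^TA\varphi=\lambda^2\varphi$ and $U\varphi=u\varphi$ for a unit vector $\varphi$. Let $v$ be normal along $\varphi$ with variance $s\le1$, and let $Y/\sigma$ be standard normal and independent of $v$. For this law $V=su^2$ and $k=su^2\lambda^2/2\sigma^2$. Thus

$$R(L)\ge\min\{u,\ \sigma\sqrt{2L}/\lambda\}. \tag{17}$$

It follows that $R(L)\sim\sigma\sqrt{2\log(1/\sigma)}/\lambda_*$ whenever $L\sim\log(1/\sigma)$.

For the upper bounds, use lemma 4 and proposition 9 with $e^{-L}=\sigma$. For the lower bounds, use lemma 4 and propositions 10 and 16 with $e^{-L}=\sigma\log(1/\sigma)$. □

The last theorem is the sharp counterpart of (3). Suprema over $A$ are taken over all real matrices with $n$ columns, and $n$ may depend on $\sigma$.

**Theorem 18.** *Fix $\nu,\tau>0$, and let $U=\tau(A^TA)^\nu$ and $\theta=2\nu/(2\nu+1)$. For $0<\sigma<1$ put*

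$$\Delta=\tau^{1-\theta}\Big[\sigma\big(\sqrt n+\sqrt{2\theta\log(1/\sigma)}\big)\Big]^\theta.$$

*(i) For every $A$ there is a normal prior with $\operatorname{err}(\mu_{\rm post})\le2\max\{\Delta,\sigma^\theta\}$. If $\sigma\to0$ and $\Delta\to0$, then eventually $\sup_A\inf_\mu\operatorname{err}(\mu)\ge\Delta/3$.*

*(ii) If $\sigma\to0$ and $n=o(\log(1/\sigma))$, then*

$$\sup_A\inf_\mu\operatorname{err}(\mu)\sim\Delta,\qquad(2^\theta-o(1))\Delta\le\sup_A\inf_\pi\operatorname{err}(\mu_{\rm post})\le(2+o(1))\Delta.$$

*(iii) Assume in addition to (ii) that $n\ge3$ and $\nu\le1$. Then the priors $\mathcal N(0,\gamma^2I)$ satisfy $\inf_{\gamma>0}\sup_A\operatorname{err}(\mu_{\rm post})\sim c_\nu\Delta$, where*

$$c_\nu^2=\inf\Big(\frac1{(1-\theta)p_1}\Big)^{1-\theta}\Big(\frac{1/p_2+1/p_3}{\theta}\Big)^{\theta}$$

*and the infimum is over $p_1,p_2,p_3>0$ such that*

$$p_1h^{2\nu}(1-h)^{2-2\nu}+p_2h(1-h)+p_3(1-h)\le1\qquad\text{for all }0\le h<1. \tag{18}$$

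*Proof.* Write $\Omega(s)=\tau^{1-\theta}(\sigma s)^\theta$. This is the common value of $\tau\lambda^{2\nu}$ and $\sigma s/\lambda$ at the point $\lambda$ where they agree.

(i) The interpolation inequality $\|Uw\|\le(\tau\|w\|)^{1-\theta}\|AUw\|^\theta$, Hölder's inequality and (16) give

$$R(L)\le\Omega(\sqrt n+\sqrt{2L}). \tag{19}$$

Proposition 9 and lemma 4 with $e^{-L}=\sigma^\theta$ prove the upper bound.

For the lower bound take $A=\lambda I$. By (17), $\sup_AR(L)\ge\Omega(\sqrt{2L})$. Alternatively, choose $\lambda$ with $\tau\lambda^{2\nu}=\sigma\sqrt n/\lambda$, and let $v\sim\mathcal N(0,I/n)$ and $\xi\sim\mathcal N$ be independent. This law has $k=0$ and $V=\Omega(\sqrt n)^2/2$.

Now let $e^{-L}=\Delta$. If $n\le2\theta\log(1/\sigma)$, then $L\sim\theta\log(1/\sigma)$. Thus in all cases

$$\max\{\sqrt n,\sqrt{2L}\}\ge\big(\tfrac12-o(1)\big)\big(\sqrt n+\sqrt{2\theta\log(1/\sigma)}\big).$$

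Hence $\sup_AR(L)\ge(2^{-3/2}-o(1))\Delta$. Since $2^{-3/2}>1/3$, proposition 10 and lemma 4 complete the proof of (i).

(ii) We use lemma 4 with $e^{-L}=\sigma^\theta$ for upper bounds and with $e^{-L}=\sigma^\theta\log(1/\sigma)$ for lower bounds. The first value is of smaller order than $\Delta$, and the second is of larger order. For both, $\Omega(\sqrt{2L})\sim\Delta$, and so $\sup_AR(L)\sim\Delta$ by (17) and (19). Propositions 9 and 10 now give everything except the lower bound over priors. That bound follows from proposition 16 with $A=\lambda I$ and $\tau\lambda^{2\nu}=2\sigma\sqrt{2L}/\lambda$.

(iii) Let $S_0^2$ be the infimum of $\alpha+2L(\beta+\beta')$ subject to

$$b_i^2/\alpha+c_i^2/\beta+d_i^2/\beta'\le1\qquad\text{for all }i.$$

Clearly $S_0\le S(L)$. Multiplying such a triple by $s=1+\sqrt{n/2L}$ makes it admissible in (15), with every logarithm at most $1/(s-1)$ in modulus. This gives $S(L)\le sS_0$, and $s\to1$.

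Put $z_1=\tau(\sigma/\gamma)^{2\nu}$ and $z_2=\gamma\sqrt{2L}$. By remark 2,

$$b_i^2=z_1^2h_i^{2\nu}(1-h_i)^{2-2\nu},\qquad c_i^2=\gamma^2h_i(1-h_i),\qquad d_i^2=\gamma^2(1-h_i).$$

In the variables $p=(z_1^2/\alpha,\gamma^2/\beta,\gamma^2/\beta')$, the number $S_0^2$ is the infimum of

$$\Phi(p)=z_1^2/p_1+z_2^2(1/p_2+1/p_3)$$

under the inequalities (18) at $h=h_1,\dots,h_n$.

We claim that $\sup_AS_0^2$ equals the infimum $\Phi_*$ of $\Phi$ under all the inequalities (18). It is clearly at most $\Phi_*$. If $a<\Phi_*$, the closed convex set $\{\Phi\le a\}$ and the half-spaces (18) have no common point. The intersection of $\{\Phi\le a\}$ with the half-space for $h=1/2$ is compact. By Helly's theorem, at most four of these sets already have no common point. One of them is $\{\Phi\le a\}$, because all the half-spaces contain the origin. The remaining values of $h$, at most three, can be realised by a diagonal matrix $A$. For this matrix $S_0^2\ge a$, which proves the claim.

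Finally, $z_1^{1-\theta}z_2^\theta=\Omega(\sqrt{2L})$ for every $\gamma$. The weighted arithmetic-geometric mean inequality, with its case of equality, gives $\inf_\gamma\Phi_*=c_\nu^2\,\Omega(\sqrt{2L})^2$. Apply proposition 14 and lemma 4 with the two values of $L$ used in (ii). □

For example, let $\nu=1/2$ and let $n\ge3$ be fixed. The best procedure has the constant $1$, and no choice of priors gives a constant below $\sqrt2$. The optimally tuned prior of [9] has the constant $c_{1/2}\approx1.574$.

## 5 Conclusions

We have determined the best worst-case Ky Fan error for a linear inverse problem with normal white noise and a compact ellipsoidal source set. The relative accuracy of the formula tends to zero with the error, whatever the dimension and the operator. A single normal prior yields an asymptotically optimal point estimate, a credible ball with frequentist coverage, and a posterior within a factor of two of the optimum. For a fixed matrix and a ball this factor is unavoidable for every prior.

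Some questions remain open. For a general pair $A,U$ we locate the error of the best posterior only between $(1-o(1))\varepsilon_R$ and $2\varepsilon_R$, and the prior of theorem 11 need not minimise it. That prior depends on $A$, $U$ and $\sigma$, so adaptation to unknown smoothness is not addressed. We also do not claim that the remainder $\eta$ has the best possible order.

## A Proof of proposition 10

In appendices A and B we put

$$\kappa=(\log L/L)^{1/3},\qquad J=\kappa^{-2},\qquad t=1-C_1\kappa,$$

so that $J\log L=\kappa L$. The letter $C$ denotes absolute constants that do not depend on $C_1$, and $C_1$ is chosen large at the end. By enlarging $C_0$ we may assume that $L$ is so large that $1\le J\le L$ and $t\ge1/2$.

Let $r>r_\mu(L)$, and let $\hat x$ be drawn from $\mu$. Then

$$\mathbb P_{Uv}(\|\hat x-Uv\|>r)\le2e^{-L}\qquad\text{for all }\|v\|\le1. \tag{20}$$

We show that (20) forces $r\ge(1-\eta(L))R(L)$ for every randomised estimator $\hat x$. In a reduced problem the discarded data are independent noise, which can be absorbed into the randomisation. By (14) it is therefore enough to treat the setting of proposition 8. We may assume that $R(L)>0$.

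Let $Q$ have $t$ times the covariance of $Q^*$ plus $1-t$ times that of $Q^0$. By the convexity of $k$ and the concavity of $V$,

$$\mathbb E_Q\|v\|^2\le t,\qquad k:=k(Q)\le tL,\qquad V:=V(Q)\ge tR(L)^2.$$

These are statements about means, and the underlying variables need not be concentrated. We shall freeze the few directions that prevent concentration and replace their contribution by one shift that does not change the data.

**(i) The exceptional subspace.** Under $Q$, the vector $w=v-\mathbb E_Q[v|Y]$ is independent of $Y$. Write $Y=\operatorname{Cov}(Y)^{1/2}G_1$ and $w=\operatorname{Cov}(w)^{1/2}G_2$ with $G=(G_1,G_2)$ standard normal. Then $v$, $\xi$ and $w$ are linear functions of $G$. With $\ell$ as in lemma 6, define symmetric matrices by

$$\|v\|^2=G^TN_1G,\quad\|Uw\|^2=G^TN_2G,\quad\ell=G^TN_3G+c,\quad\|\xi\|^2=G^TN_4G.$$

Put $s_1=1$, $s_2=V$ and $s_3=s_4=L$. The matrices $N_1,N_2,N_4$ are positive semidefinite. Moreover $\operatorname{tr}N_1\le t$, $\operatorname{tr}N_2=V$ and $N_4\preceq2N_3+I$.

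Take the span of all eigenvectors of $N_i$ with eigenvalue above $s_i/J$, for $i=1,2,3$. By the trace bounds and (7), its dimension is at most $5J$. Let $F_1$ and $F_2$ be its projections onto the coordinate blocks of $G_1$ and $G_2$. The space $F=F_1\oplus F_2$ contains the span and has dimension at most $10J$. Let $P_F$ and $P$ be the orthogonal projections onto $F$ and $F^\perp$. The same bounds give

$$\begin{aligned}\|N_i\|&\le Cs_i&&(i=1,2,3,4),\\ \|N_iP\|_{\rm HS}&\le C\kappa s_i&&(i=1,2,3),\\ \|PN_iP\|&\le C\kappa^2s_i&&(i=1,2,4).\end{aligned} \tag{21}$$

Let $t_i=\operatorname{tr}(N_iP_{F_2})$. Since $N_2$ vanishes on the first block,

$$\operatorname{tr}(N_1P)+t_1\le t,\qquad\operatorname{tr}(N_2P)+t_2=V,\qquad t_4\le2\operatorname{tr}(N_3P_F)+10J\le CL. \tag{22}$$

The last inequality uses $\operatorname{tr}(N_3P_F)\le3L+10J$, which follows from (7).

**(ii) The shift.** There is $z\in F_2$ with

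$$z^TN_1z\le t_1,\qquad z^TN_2z=t_2,\qquad z^TN_4z\le t_4. \tag{23}$$

To see this, note that $v=w$ on $F_2$. For $z\in F_2$, the equality $z^TN_1z=0$ therefore implies $z^TN_2z=0$. If $t_1=0$, we can take $z=0$.

Otherwise, let $(f_j)$ be an orthonormal basis of $F_2$ that diagonalises the form $t_4N_1-t_1N_4$ on $F_2$. This form has trace zero, so it vanishes at every vector $z=\sum\pm f_j$. The average of $t_1z^TN_2z-t_2z^TN_1z$ over all signs is zero, and signs with $z^TN_1z=0$ contribute nothing. Since the average of $z^TN_1z$ is $t_1>0$, some choice has $z^TN_1z>0$ and $t_1z^TN_2z\ge t_2z^TN_1z$. Scale it so that $z^TN_1z=t_1$. Then $z^TN_4z=t_4$ and $z^TN_2z\ge t_2$. Shrinking $z$ if necessary gives (23).

Let $\chi$ be an independent uniform sign. Denote by $\tilde v,\tilde\xi,\tilde w$ the values of $v,\xi,w$ at $G+\chi z$. The value of $Y$ is unchanged. Put

$$\tilde\ell=\ell+\tfrac12\big(\|\tilde\xi\|^2-\|\xi\|^2\big)=\ell+\chi\,G^TN_4z+\tfrac12z^TN_4z.$$

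We extend $Q$ to include $\chi$ and the estimator $\hat x$, which is generated from $Y$. Given $(v,\chi)$, the $Q$-density of $Y$ multiplied by $e^{-\tilde\ell}$ is the density of $\mathcal N(AU\tilde v,I)$. Hence (20) implies

$$\mathbb E_Q\big[e^{-\tilde\ell}\,\mathbf 1\{\|\tilde v\|\le1,\ \|\hat x-U\tilde v\|>r\}\big]\le2e^{-L}. \tag{24}$$

**(iii) Concentration.** Let $\mathcal A=\{\|P_FG\|\le\kappa\}$. This event occurs if every coordinate of $P_FG$ in an orthonormal basis of $F$ is at most $1/(\sqrt{10}J)$ in modulus. Therefore

$$Q(\mathcal A)\ge(CJ)^{-10J}\ge e^{-C\kappa L}.$$

Given $\mathcal A$, the vector $PG$ is still standard normal on $F^\perp$. Splitting $G=PG+P_FG$ and using (21), we get for $i=1,2,3$

$$\mathbb E_Q\big[|G^TN_iG-\operatorname{tr}(N_iP)|\,\big|\,\mathcal A\big]\le(\sqrt2+2\kappa)\|N_iP\|_{\rm HS}+\kappa^2\|N_i\|\le C\kappa s_i.$$

For $i=1,2,4$, positive semidefiniteness and (21)–(23) give

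$$\mathbb E_Q\big[|G^TN_iz|\,\big|\,\mathcal A\big]\le\big(\|PN_iP\|^{1/2}+\kappa\|N_i\|^{1/2}\big)(z^TN_iz)^{1/2}\le C\kappa s_i.$$

By Markov's inequality, (22) and (23), the following bounds hold together with conditional probability at least $3/4$:

$$\begin{aligned}\|\tilde v\|^2&\le t+C\kappa,\\ \|U\tilde w\|^2&\ge(1-C\kappa)V,\\ \tilde\ell&\le c+\operatorname{tr}(N_3P)+\tfrac12t_4+C\kappa L\le k+5J+C\kappa L.\end{aligned} \tag{25}$$

**(iv) Symmetry.** The map $(G_1,G_2,\chi)\mapsto(G_1,-G_2,-\chi)$ preserves $Q$. It also preserves $\mathcal A$, because $F=F_1\oplus F_2$. It fixes $Y$ and reverses the sign of $\tilde w$. Since

$$\hat x-U\tilde v=\big(\hat x-U\mathbb E_Q[v|Y]\big)-U\tilde w,$$

we have $\|\hat x-U\tilde v\|\ge\|U\tilde w\|$ with conditional probability at least $1/2$. This inequality and (25) thus hold simultaneously with conditional probability at least $1/4$.

Choose $C_1$ so large that $t+C\kappa\le1$. If $r^2<(1-C\kappa)V$, the left-hand side of (24) is at least $\frac14\exp(-tL-C\kappa L)$. For a sufficiently large $C_1$ this exceeds $2e^{-L}$, a contradiction. Hence $r^2\ge(1-C\kappa)\,tR(L)^2$, which proves the proposition. □

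## B Proof of proposition 14

**(i) Upper bound.** Let $\alpha,\beta,\beta'$ be admissible in (15), and put $m_i=b_iv_i+c_i\xi_i$. Apply (5) and Markov's inequality to the variables $\zeta_i$ in (4). For all data, the bound

$$\|W\|^2\le\sum_i m_i^2/q_i'-\beta'\sum_i\log q_i'+2\beta'L$$

has posterior probability at least $1-e^{-L}$. The same argument for the variables $\xi_i$ shows that

$$\sum_i m_i^2/q_i'\le\sum_i b_i^2v_i^2/q_i-\beta\sum_i\log(q_i/q_i')+2\beta L$$

with probability at least $1-e^{-L}$. The first sum on the right is at most $\alpha$. Hence $r_{\mu_{\rm post}}(L)\le S(L)$.

**(ii) Duality.** Consider laws under which the triples $(v_i,\xi_i,\zeta_i)$ are independent, centred and normal. We require all but finitely many triples to be *trivial*, meaning that $v_i=0$ and $(\xi_i,\zeta_i)$ is standard normal. Let $k_i$ be the quantity $k$ for $\xi_i$ given $v_i$, and $k_i'$ the same quantity for $\zeta_i$ given $(v_i,\xi_i)$. Put $a_i=\mathbb Ev_i^2$ and $V_i=\mathbb EW_i^2$. Let $V_*$ be the supremum of $\sum V_i$ subject to

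$$\sum a_i\le1,\qquad\sum k_i\le L,\qquad\sum k_i'\le L.$$

It is finite by lemma 6(ii), because $(b_i)$ is bounded and $\sum(c_i^2+d_i^2)<\infty$. The trivial law is strictly feasible. Hence there are $\alpha,\beta,\beta'\ge0$ with

$$V_*=\alpha+2L(\beta+\beta')+\sum_i\sup\big\{V_i-\alpha a_i-2\beta k_i-2\beta'k_i'\big\},$$

each supremum being over the law of one triple. Increasing the multipliers slightly makes them positive and raises the right-hand side by at most an arbitrarily small amount.

Apply lemma 5 first to $\zeta_i$ and then to $\xi_i$. The $i$th supremum is infinite unless $q_i>0$, and in that case it equals

$$\sup_{a_i\ge0}\,(b_i^2/q_i-\alpha)a_i-\beta'\log q_i'-\beta\log(q_i/q_i').$$

The multipliers are therefore admissible in (15), and $V_*\ge S(L)^2$.

We may assume that $S(L)>0$. Take a feasible law with $\sum V_i\ge tS(L)^2$, and average its covariance with the trivial one, with weights $t$ and $1-t$. The result satisfies

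$$\sum a_i\le t,\qquad\sum k_i\le tL,\qquad\sum k_i'\le tL,\qquad V:=\sum V_i\ge t^2S(L)^2.$$

**(iii) Exceptional coordinates.** Let $\mathcal I$ be the set of indices for which one of $a_i$, $k_i/L$, $k_i'/L$, $V_i/V$ exceeds $1/J$. Then $|\mathcal I|\le4J$. For $i\in\mathcal I$, replace the triple by independent variables

$$v_i=\sqrt{a_i},\qquad\xi_i\sim\mathcal N\big(\sqrt{s_i},1\big),\qquad\zeta_i\sim\mathcal N\big(\sqrt{s_i'},1\big),$$

where $s_i$ and $s_i'$ are the former second moments of $\xi_i$ and $\zeta_i$. Call the resulting law $\tilde Q$. By Minkowski's inequality, the new mean of $W_i$ is at least $\sqrt{V_i}$ for $i\in\mathcal I$. The fluctuation about the mean is symmetric, so $\sum_{\mathcal I}W_i^2\ge\sum_{\mathcal I}V_i$ with probability at least $1/2$.

Let $\ell=\sum\ell_i$ be the log-density under $\tilde Q$ of $\xi$ given $v$, relative to the standard normal law. Let $\ell'$ be that of $\zeta$ given $(v,\xi)$. For $i\in\mathcal I$, the variable $\ell_i$ has mean $s_i/2$ and variance $s_i$, and lemma 6(ii) gives $s_i\le2k_i+C\log L$. For $i\notin\mathcal I$, it has mean $k_i$, and by (7) its variance is at most $6k_i\max\{1,3k_i\}$. Consequently

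$$\mathbb E\ell\le tL+C\kappa L,\qquad\operatorname{Var}\ell\le C\kappa^2L^2,$$

and the same holds for $\ell'$. In addition,

$$\operatorname{Var}\sum_{i\notin\mathcal I}v_i^2\le2\kappa^2,\qquad\operatorname{Var}\sum_{i\notin\mathcal I}W_i^2\le2\kappa^2V^2.$$

Put $r^2=(1-C\kappa)V$. For large $C$ and then large $C_1$, Chebyshev's inequality shows that the event

$$\{\|v\|\le1,\ \ \ell\le L-3,\ \ \ell'\le L-3,\ \ \|W\|>r\}$$

has $\tilde Q$-probability at least $1/4$.

**(iv) Change of measure.** Fix $v$ such that this event has conditional probability at least $1/4$. Then $\|v\|\le1$. Let $\Xi$ be the set of those $\xi$ for which its probability given $(v,\xi)$ is at least $1/8$. Then $\tilde Q(\Xi\,|\,v)\ge1/8$, and $\ell\le L-3$ on $\Xi$.

Under the standard normal law, $\Xi$ therefore has probability at least $e^{3-L}/8>e^{-L}$. For $\xi\in\Xi$, the bound on $\ell'$ shows in the same way that the posterior probability of $\|W\|>r$ exceeds $e^{-L}$. Thus $r_{\mu_{\rm post}}(L)\ge r\ge(1-\eta(L))S(L)$. □

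## C Proof of proposition 16

Consider the coordinate $s=\lambda\langle x,\varphi\rangle/\sigma$ of the unknown and the coordinate $y=\langle Y,A\varphi\rangle/(\lambda\sigma)$ of the data. Let $Y'$ be the part of $Y$ orthogonal to $A\varphi$. The likelihood factorises, so the marginal posterior of $s$ is

$$\mu_y(ds)\propto e^{-(y-s)^2/2}\,\pi'(ds),$$

where the finite measure $\pi'\ne0$ depends on the data only through $Y'$. This family is stochastically increasing in $y$. If the true solution is $\vartheta\sigma\varphi/\lambda$, then $y\sim\mathcal N(\vartheta,1)$ is independent of $Y'$, and the law of $Y'$ does not depend on $\vartheta$.

Put $D=\sqrt{2L}-1$ and $w=\lfloor\sqrt{2L}\rfloor-4$. Suppose that the claim fails. Then $r_{\mu_{\rm post}}(L)<(D+w)\sigma/\lambda$.

Let $j$ be an integer with $|j|\le w+1$. The value $\vartheta=j-D$ corresponds to a point of $K$. If $Y'$ is such that $\mu_j(s>j+w)>e^{-L}$, then $\mu_y(s>\vartheta+D+w)>e^{-L}$ for all $y\ge j$. By independence and the definition of the radius,

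$$\mathbb P\big(\mu_j(s>j+w)>e^{-L}\big)\le\frac{e^{-L}}{\mathcal N([D,\infty))}\le C\sqrt L\,e^{-\sqrt{2L}}.$$

The choice $\vartheta=j+D$ gives the same estimate for the lower tail. There are $\mathcal O(\sqrt L)$ such events. For large $L$ we can therefore fix $Y'$ such that

$$\mu_j(|s-j|>w)\le2e^{-L}\qquad\text{for all integers }|j|\le w+1. \tag{26}$$

Among the intervals $[i,i+1]\subset[-2w-1,2w+1]$ with integer $i$, choose one of largest $\pi'$-mass. By (26) this mass is positive, and by reflection we may assume that $i\le-1$. Put $j=i+w+2$, so that $-w+1\le j\le w+1$. The interval $[j-w,j+w]$ is a union of $2w$ of the competing intervals, while $w<j-s\le w+2$ on $[i,i+1]$. Hence (26) gives

$$4e^{-L}\ge\frac{\mu_j([i,i+1])}{\mu_j([j-w,j+w])}\ge\frac{e^{-(w+2)^2/2}}{2w}\ge\frac{e^{-L+2\sqrt{2L}-2}}{2\sqrt{2L}}.$$

This is impossible for large $L$. □

## References

[1] S. Agapiou, S. Larsson, and A. M. Stuart. Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. *Stochastic Process. Appl.*, 123:3828–3860, 2013.

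[2] S. Agapiou and P. Mathé. Posterior contraction in Bayesian inverse problems under Gaussian priors. In *New Trends in Parameter Identification for Mathematical Models*. Birkhäuser, 2018.

[3] T. Allard. Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441, 2025.

[4] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[5] N. Bochkina. Consistency of the posterior distribution in generalized linear inverse problems. *Inverse Problems*, 29:095010, 2013.

[6] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

[7] A. El Hanchi, C. J. Maddison, and M. A. Erdogdu. Minimax linear regression under the quantile risk. In *Conference on Learning Theory*, 2024.

[8] S. Gugushvili, A. W. van der Vaart, and D. Yan. Bayesian linear inverse problems in regularity scales. *Ann. Inst. Henri Poincaré Probab. Stat.*, 56:2081–2107, 2020.

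[9] A. Hofinger and H. K. Pikkarainen. Convergence rates for the Bayesian approach to linear inverse problems. RICAM Report 2006-35. Journal version: *Inverse Problems*, 23:2469–2484, 2007. Statements are cited by their numbers in the report.

[10] A. Hofinger and H. K. Pikkarainen. Convergence rates for linear inverse problems in the presence of an additive normal noise. *Stoch. Anal. Appl.*, 27:240–257, 2009.

[11] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 37:2278–2300, 2009.

[12] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 46:1603–1629, 2018.

[13] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 1:171–225, 2018.

[14] B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.*, 39:2626–2657, 2011.

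[15] B. C. Levy and R. Nikoukhah. Robust least-squares estimation with a relative entropy constraint. *IEEE Trans. Inform. Theory*, 50:89–104, 2004.

[16] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[17] T. Ma, K. A. Verchand, and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

[18] A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*, 16:87–105, 1979.

[19] D. Mustafa and K. Glover. *Minimum Entropy $H_\infty$ Control*. Springer-Verlag, 1990.

[20] A. Neubauer and H. K. Pikkarainen. Convergence results for the Bayesian inversion theory. *J. Inverse Ill-Posed Probl.*, 16:601–613, 2008.

[21] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16:120–133, 1980.

[22] A. Puhalskii and V. Spokoiny. On large-deviation efficiency in statistical inference. *Bernoulli*, 4:203–272, 1998.

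[23] K. Ray. Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.*, 7:2516–2549, 2013.
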